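# BARGAINING WITH $n$ ABSENT PLAYERS TAKES $n^{1/3}$ ROUNDS OF REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replay protects past tasks in aggregate. A curvature bargain gives every past task its own forgetting budget, at much greater cost. We determine this cost in *rounds*, where a round minimizes one weighted sum of the absent players' quadratic models plus an explicit convex function. For $n$ absent players, $\tilde O(n^{1/3})$ rounds compute the asymmetric Nash bargain, with only polylogarithmic dependence on accuracy, initial slack, and scale. There is no dependence on dimension, and every accepted update respects every budget. The result covers every monotone concave welfare function and tolerates curvature proxies that are wrong by a constant factor. In particular, a convex program with $n$ quadratic constraints reduces, at high accuracy, to $\tilde O(n^{1/3})$ quadratic programs whose Hessians are nonnegative combinations of the constraint Hessians. Interior point theory gives $\tilde O(\sqrt n)$, and earlier cube-root bounds require special structure or pay polynomially in the accuracy. We also prove that the exponent $1/3$ is optimal, for deterministic learners with exact rounds and for randomized learners with rounds of inverse-polynomial precision.

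## 1 INTRODUCTION

Anonymous (2026) models continual learning as a Nash bargain between a live task and absent past tasks. Each absent task has its own curvature operator and forgetting budget. This provides individual guarantees that a replayed average does not. However, their implementation runs about 125 times longer than replay, its curvature cost is quadratic in the number of tasks, and they leave the reduction of this cost open.

We ask how many aggregate problems must be solved to obtain all the individual guarantees. Our unit of cost is a round. The learner weights the absent players, adds any convex function it already knows, and receives the minimizer together with each player's gradient there. Existing techniques meet two obstructions.

- **The Square-Root Barrier at High Accuracy:** Interior point methods take $\tilde O(\sqrt n)$ rounds. Reweighting methods take $\tilde O(n^{1/3}\varepsilon^{-2/3})$ solves for worst-group least squares, which is no better once $\varepsilon\le n^{-1/4}$. Budgets are hard constraints and optimal surpluses may be tiny, so bargaining calls for high accuracy.
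- **Unknown Allowances:** Reweighting compares each player's quadratic damage with a fixed capacity. In a bargain, the damage a player can absorb depends on what the update does to its first-order term. These allowances are decision variables and may span many orders of magnitude. A heavily damaged player may need more weight, or may be fully compensated at the optimum.

We treat the allowances as variables in a potential that retains all past weights. Its growth bounds both the weighted overload of the players and the movement of the iterates. Each player is severely overloaded only logarithmically often, and the iterates move too slowly for these episodes to spoil a suitable average. After $\tilde O(n^{1/3})$ rounds, all allowances are met up to a polylogarithmic factor (Theorem 1). Damping removes this factor and gives geometric convergence (Theorem 2). Theorem 3 is the matching lower bound.

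## 2 Related Work

**Bargaining and continual learning.** Nash-MTL (Navon et al., 2022) bargains with linear utilities. EWC (Kirkpatrick et al., 2017) adds the quadratic models of past tasks into one penalty. The curvature bargain with budgets is due to Anonymous (2026), who analyzes its feasibility, sensitivity, and damage certificate. We study the complexity of solving it.

**High-accuracy methods.** Path following solves convex programs with $n$ quadratic constraints in $\tilde O(\sqrt n)$ Newton steps (Nesterov & Nemirovskii, 1994), each of which takes $O(1)$ rounds. We know of no better general bound in terms of $n$ for sequential quadratic programming. Vladu (2025) obtains $\tilde O(n^{1/3})$ Newton steps for problems defined by M-matrices. Our curvature operators are arbitrary, but a round is a stronger primitive than a linear system.

**Reweighting methods.** The exponent $1/3$ originates in the width reduction of Christiano et al. (2011). It was extended to grouped least squares by Chin et al. (2013) and refined by Ene & Vladu (2019). The closest result is that of Manoj & Patel (2026): worst-group least squares takes $\tilde O(\min\{\mathrm{rank},n\}^{1/3}\varepsilon^{-2/3})$ linear systems. From this literature we borrow the pairing of multiplicative weights with an energy bound. We also use be-the-leader telescoping (Kalai & Vempala, 2005), level sets (Lemaréchal et al., 1995), and iterative refinement (Adil et al., 2019). The new step is Theorem 1, which handles variable allowances and so makes refinement possible under hard constraints.

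**Lower bounds.** Todd & Ye (1996) prove an $\Omega(n^{1/3})$ bound for a class of interior point methods. Carmon et al. (2021) hide a chain among $n$ losses to bound the gradient complexity of minimizing their maximum. We use that idea, together with resisting oracles (Nemirovski & Yudin, 1983) and random rotations (Woodworth & Srebro, 2016). Our chain must withstand global minimization over all players at once.

## 3 Bargaining through Pooled Curvature

### 3.1 A Motivating Example with Hidden Links

Let $e_0,\dots,e_m$ be orthonormal. The live task gains $\langle e_0,\Delta\rangle$, and every absent player requires $\|\Delta\|\le1$. For each $s\le m$, one unidentified player also requires $|\langle e_{s-1}-e_s,\Delta\rangle|\lesssim n^{-1/2}$. Moving equally along all $m+1$ directions gains about $m^{-1/2}$. An update orthogonal to $e_m$ gains only $O(m/\sqrt n)$, which is much smaller when $m\ll n^{1/3}$.

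In a pooled objective, a link transmits little motion until its owner receives a large weight. This suggests that links must be discovered one after another. Section 6 turns this intuition into a theorem.

### 3.2 Players, Surpluses, and Rounds

Player $0$ is live and players $1,\dots,n$ are absent. Updates lie in a known compact convex set $X\subset\mathbb R^p$ contained in the ball of radius $D/2$ about the origin. The surpluses are

$$s_0(\Delta)=a_0(\Delta),\qquad s_i(\Delta)=a_i(\Delta)-Q_i(\Delta),\qquad Q_i(\Delta)=\tfrac12\Delta^\top H_i\Delta .$$

The functions $a_i$ are known, continuous, and concave. The operators $H_i\succeq0$ are hidden. For positive weights $\alpha_i$ summing to one, the bargain maximizes $\varphi=\sum_{i=0}^n\alpha_i\log s_i$ over $X$. We set $\varphi=-\infty$ unless all surpluses are positive, and write $\varphi^\star$ for the maximum.

The robust bargain of Anonymous (2026) is the case in which $H_i$ is the curvature proxy and

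$$a_i(\Delta)=\tau_i-\langle\hat g_i,\Delta\rangle-r_i\|\Delta\|-\tfrac{\zeta_i}2\|\Delta\|^2 .$$

Their cubic remainder may also be subtracted from $a_i$. Under their error assumptions, $s_i>0$ then certifies a true loss increase below $\tau_i$.

**Definition 1** (Round)**.** The learner submits a nonzero $w\in\mathbb R^n_{\ge0}$ and a closed proper convex function $\psi$ for which $\psi+\sum_iw_iQ_i$ attains its minimum. A $\delta$-accurate round returns $x,h_1,\dots,h_n$ with

$$\|h_i-H_ix\|\le\delta\|x\|\ \text{ for all } i,\qquad -\sum_iw_ih_i\in\partial\psi(x).$$

An exact round has $\delta=0$ and returns a minimizer. Computation with known functions is not charged.

Taking $\psi$ to be the indicator of a point evaluates all players there. For Gauss–Newton proxies $H_i=J_i^\top J_i$, the pooled term $\frac12\sum_iw_i\|J_ix\|^2$ is a weighted replay loss of the linearized network.

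### 3.3 Distorted Curvature

We allow the damage of player $i$ to be a function $q_i$ for which $H_i$ is only a proxy.

**Assumption 1** (Bounded distortion)**.** Each $q_i$ is convex and differentiable. For a known $\kappa\ge1$ and all $\Delta,\Delta+x\in X$,

$$Q_i(x)/\kappa\ \le\ q_i(\Delta+x)-q_i(\Delta)-\langle\nabla q_i(\Delta),x\rangle\ \le\ Q_i(x).$$

The basic case is $q=Q$ and $\kappa=1$. If $q\ne Q$, obtaining all values and gradients of the $q_i$ at one point also counts as a round.

### 3.4 The General Program

Let $F:X\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be known, closed, convex, and nondecreasing in its last $n$ arguments. We solve

$$\Phi^\star=\min_{\Delta\in X}F(\Delta,q(\Delta)).\tag{1}$$

This includes the maximization of any upper semicontinuous, nondecreasing, concave function of the surpluses.

**Assumption 2** (Starting data)**.** The learner knows $\Delta_0\in X$, a vector $y_0\ge q(\Delta_0)$, a bound $\Phi_{\rm low}\le\Phi^\star$, and finite numbers $\mu,G,U>0$ with

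$$F(\Delta_0,y_0+\mu\mathbf 1)\le\Phi_{\rm low}+G,\qquad U\ge\mu,\qquad U\ge\tfrac12D^2\max_i\|H_i\|_2 .$$

## 4 Allocating Curvature Allowances

Let $0<\ell\le V$, and let $\mathcal Z\subset\{x:\|x\|\le D\}\times[\ell,V]^n$ be known, nonempty, compact, and convex. A point $z=(x,u)$ consists of a step and one allowance per player. Call it *covered* if $Q_i(x)\le u_i$ for all $i$. We seek a point that is covered up to a small factor.

### 4.1 The Procedure

Set $\Lambda=\lceil\log_2(256n^2V/\ell)\rceil$, choose an integer $N\ge\Lambda$, and put

$$T=\Lambda N,\qquad R=36T,\qquad \Gamma=24\Lambda^3,\qquad K=2^{15}\Lambda^3\big(1+n\Lambda^3/N^3\big).$$

Let $b$ be the piecewise linear interpolant of $u\mapsto\log_2(V/u)$ at the points $2^kV$, $k\in\mathbb Z$. It is convex, its one-sided slopes at $u$ lie in $[-2/u,-1/u]$, and $0\le b\le\Lambda$ on $[\ell,V]$.

**Initialization.** Set $c_i^1=1$, $\pi_i^0=1/n$, and $\Psi_0(z)=4\sum_i\pi_i^0b(u_i)$. Let $z_0=(x_0,u^0)$ minimize $\Psi_0$ over $\mathcal Z$.

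**Round $t=1,\dots,T$.** Define the probability vector $\pi^t$ and the potential $\Psi_t$ by

$$\pi_i^t=\frac{c_i^t}{2\|c^t\|_1}+\frac1{2n},\qquad \Psi_t(z)=\Psi_{t-1}(z)+\sum_i\pi_i^t\left[\frac{Q_i(x)-u_i}{u_i^{t-1}}+4b(u_i)\right].\tag{2}$$

Thus $\Psi_t(z)=\sum_i\lambda_i^tQ_i(x)+B_t(u)$, where $\lambda_i^t=\sum_{s=1}^t\pi_i^s/u_i^{s-1}$ and $B_t$ is known and convex. Submit

$$w=\lambda^t,\qquad \psi_t(x)=\min\{B_t(u):(x,u)\in\mathcal Z\}.$$

Receive $x_t$ and $h_i^t$. Let $u^t$ attain $\psi_t(x_t)$, and put $z_t=(x_t,u^t)$. Record the overloads and the movement,

$$f_i^t=\frac{\langle h_i^t,x_t\rangle+\ell}{2u_i^{t-1}},\qquad E_t=\frac12+\frac12\sum_i\lambda_i^{t-1}\langle h_i^t-h_i^{t-1},x_t-x_{t-1}\rangle,$$

where $E_1=\frac12$ because $\lambda^0=0$. Update $c_i^{t+1}=c_i^t(1+\min\{1,f_i^t/R\})$.

**Output.** For $0\le t\le T$, define

$$\bar E_t=\sum_{s=1}^t2^{-(t-s)/\Lambda}E_s,\qquad \omega_t=2^{(t-T)/N},\qquad \beta_t=\frac{\omega_t\Gamma}{\Gamma+\bar E_t}.$$

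Let $\bar x,\bar u,\bar h_i$ be the averages of $x_t,u^t,h_i^t$ over $2N\le t\le T$, with weights proportional to $\beta_t$. *Accept* if $\frac12(\langle\bar h_i,\bar x\rangle+\ell)\le K\bar u_i$ for all $i$.

### 4.2 The Guarantee

**Theorem 1** (Allocation)**.** *Suppose $\delta\le\ell/(4TD^2)$. The procedure uses $T$ rounds and returns $(\bar x,\bar u)\in\mathcal Z$. If it accepts, then $Q_i(\bar x)\le K\bar u_i$ for every $i$. If $\mathcal Z$ contains a covered point, it accepts.*

**Origin of the Exponent.** Suppress logarithms and measure player $i$'s damage in units of $\bar u_i$. The player holds at least a $1/(2n)$ share of each round's weight, so a typical round changes $\sqrt{Q_i}$ by at most $\sqrt{n/T}$. An episode of severe overload is brief. Its jumps therefore contribute $T^{-1}\sqrt{n/T}$ to the average, which is bounded once $T\ge n^{1/3}$. Appendix A gives the proof.

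## 5 From Allowances to the Bargaining Solution

Damping a step shrinks its first-order gain linearly and its curvature damage quadratically. An overload factor $K$ can therefore be exchanged for a $1/K$ share of the gain.

**Theorem 2** (Cube-root round complexity)**.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le G/2$, and put $\mathcal L=\log\frac{2nUG}{\mu\varepsilon}$. A deterministic learner finds $\Delta\in X$ with $F(\Delta,q(\Delta))\le\Phi^\star+\varepsilon$ in*

$$O\big(\kappa\,n^{1/3}\,\mathcal L^5\log(G/\varepsilon)\big)$$

*rounds. Every accepted iterate has finite objective value. Values and gradients of $q$ are needed at only $O(\kappa\mathcal L^3\log(G/\varepsilon))$ points. Accuracy $\delta\le c\mu\varepsilon/(GD^2n^{1/3}\mathcal L^2)$ suffices, for a universal $c>0$.*

In particular, a persistent multiplicative error in the curvature proxies affects the cost but does not limit the attainable accuracy.

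**Corollary 1** (The Nash bargain)**.** *Suppose a known $\Delta_0\in X$ has all surpluses at least $3\mu$. Let $U$ bound every $a_i$ on $X$ and every $\frac12D^2\|H_i\|_2$. For $0<\varepsilon\le\frac12$, an update with $\varphi\ge\varphi^\star-\varepsilon$ is found in*

$$O\Big(n^{1/3}\log^6\frac{nU}{\mu\varepsilon}\Big)$$

*rounds. All surpluses are positive at every accepted iterate. If $\varepsilon=\eta^2\min_i\alpha_i/6$ with $0<\eta<1$, every player receives its exact Nash surplus up to a factor $1\pm\eta$.*

**Corollary 2** (Quadratically constrained programs)**.** *Consider minimizing a linear function over a polytope $X$ subject to $n$ convex quadratic constraints. Suppose a known point of $X$ satisfies these constraints with margin $2\mu$. A feasible $\varepsilon$-optimal point is obtained from $\tilde O(n^{1/3})$ convex quadratic programs. Each has a Hessian $\sum_iw_iH_i$ with $w\ge0$, and adds $O(n)$ variables and $\tilde O(n)$ linear constraints to $X$. Here $\tilde O$ hides powers of $\mathcal L$.*

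A curvature floor converts rounds into operator evaluations. The floor $\zeta_i$ of Anonymous (2026) serves this purpose once it is moved from $a_i$ into $H_i$.

**Corollary 3** (Curvature–vector products)**.** *In Corollary 1, suppose $\zeta_iI\preceq H_i\preceq\chi\zeta_iI$ for known $\zeta_i>0$ and $\chi$. With probability at least $0.99$, the bargain is solved to accuracy $\varepsilon$ using $\tilde O(n^{4/3}+n^{5/6}\sqrt\chi)$ products $v\mapsto H_iv$ and no other access to the $H_i$.*

Running $\tilde O(\sqrt n)$ interior point steps with the same inner solver gives the larger bound $\tilde O(n^{3/2}+n\sqrt\chi)$. The proofs are in Appendix B.

## 6 Lower Bounds

The hard instances have every absent task exactly at its optimum. The set $X$ is the unit ball, $e_0$ is a known unit vector, and

$$a_0(\Delta)=\langle e_0,\Delta\rangle,\quad a_i=\tfrac12,\quad I\preceq H_i\preceq(n+1)I,\quad \alpha_0=\tfrac12,\quad\alpha_i=\tfrac1{2n}.\tag{3}$$

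An update is *within budget* if $\Delta^\top H_i\Delta\le1$ for all $i$. Let $P^\star$ be the largest live gain among such updates.

**Theorem 3** (Plasticity attainable in $T$ rounds)**.** *Let $n\ge4$, and consider either setting below.*

1. *A deterministic learner uses $T$ exact rounds, and $m=T+1\le n/2$. The dimension is $2m+1$.*
2. *A randomized learner uses $T$ rounds of accuracy $\delta\in(0,1)$, and $m=(T+1)\lceil\log_4(32n^3(T+1)/\delta)\rceil$. The dimension is a suitable polynomial in $n$, $T$, and $1/\delta$.*

*In the first setting, there is an instance of the form (3) on which the output $\Delta$ either is not within budget or satisfies*

$$\langle e_0,\Delta\rangle\le6\sqrt{m^3/n}\;P^\star,\qquad \varphi^\star-\varphi(\Delta)\ge\tfrac14\log\frac{n}{256m^3}.$$

*In the second setting, there are a random instance and a $\delta$-accurate oracle for which the same holds with probability at least $3/4$.*

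All instances (3) share the starting point $e_0/(2\sqrt n)$, with $U/\mu$ polynomial in $n$. Corollary 1 solves them in $\tilde O(n^{1/3})$ rounds of accuracy $n^{-O(1)}$. The upper and lower bounds thus match in both settings, up to logarithms.

**Remark 1** (The full trade-off)**.** Suppose $a_i=\tau_i$ for the absent players, the live gain is linear, and a given gain $P$ is attainable. Apply Theorem 1 to the points $(x,\tau)$ with $\|x\|\le D$ and gain at least $P$. The update $\bar x/\sqrt K$ respects all budgets and gains $\tilde\Omega(\min\{1,\sqrt{T^3/n}\})P$. Hence the first bound of Theorem 3 is tight up to logarithms for all $T\ge\Lambda^2$.

## 7 Discussion and Conclusion

Giving each of $n$ absent tasks its own budget costs $\tilde\Theta(n^{1/3})$ aggregate problems in the worst case. This cost is already necessary for a constant fraction of the attainable plasticity. Computing the bargain to high accuracy, however thin the optimal slack, adds only logarithmic factors.

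**Limitations and Future Work.** The constants and logarithmic factors are large, and we claim no speedup at twenty tasks. A round may contain a full linear program, so the result does not improve the number of linear systems needed for linear programming. Additive proxy errors are handled through the robust penalties in $a_i$, whose validity we assume. The lower bound gives the live player constant bargaining weight. It does not cover randomized learners with infinitely precise answers.

## Reproducibility statement

The paper contains no experiments. Theorems 1–3 are proved in Appendices A–C from elementary convexity and probability. Corollary 3 also uses one published theorem, stated in Appendix B.2.

## A Proof of the Allocation Theorem

Throughout, $\Lambda\ge8$, $T\ge64$, and $\|\lambda^t\|_1\le T/\ell$. Apart from the subgradient condition, the only property of a round that we use is $\|h_i^t-H_ix_t\|\le\delta D\le\ell/(4TD)$. Since $\|x_t\|\le D$ and $u_i^{t-1}\ge\ell$, it gives

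$$0\le f_i^t-\frac{Q_i(x_t)}{u_i^{t-1}}\le1,\qquad 0\le E_t-\sum_i\lambda_i^{t-1}Q_i(x_t-x_{t-1})\le1.\tag{4}$$

In particular $f_i^t,E_t\ge0$. Hence $0<\beta_t\le1$, and $(\bar x,\bar u)\in\mathcal Z$ by convexity. Averaging the errors also gives

$$Q_i(\bar x)\le\tfrac12(\langle\bar h_i,\bar x\rangle+\ell)\le Q_i(\bar x)+\bar u_i.\tag{5}$$

So acceptance implies $Q_i(\bar x)\le K\bar u_i$. For the rest of this appendix, assume that $\mathcal Z$ contains a covered point $z^\circ$.

### A.1 Energy and Overload

**Lemma 1** (Energy)**.** $\sum_{t=1}^T\big(E_t+\langle\pi^t,f^t\rangle\big)\le6\Lambda T$.

*Proof.* We first bound the directional derivative of $\Psi_t$ at $z_t$. For $t\ge1$, the subgradient condition says that $z_t$ minimizes $B_t(u)+\langle\sum_i\lambda_i^th_i^t,x\rangle$ over $\mathcal Z$. Thus, for every $z\in\mathcal Z$,

$$\Psi_t'(z_t;z-z_t)\ge\sum_i\lambda_i^t\langle H_ix_t-h_i^t,x-x_t\rangle\ge-\frac T\ell\cdot\delta D\cdot2D\ge-1.\tag{6}$$

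The final bound also holds for $t=0$, since $z_0$ is an exact minimizer.

Next, for $u,\nu>0$ and either one-sided slope $g$ of $b$ at $u$,

$$b(\nu u)-b(u)-g(\nu u-u)\ge\nu/2-2.\tag{7}$$

For $\nu\le4$ this follows from convexity. For $\nu>4$, the slope bounds make the left side at least $\nu-1-2\log\nu$. The function $\nu/2+1-2\log\nu$ is positive at $4$ and increasing beyond it, which proves (7).

Put $\nu_i=u_i^t/u_i^{t-1}$. The difference $\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})$ equals the directional derivative at $z_{t-1}$ plus one nonnegative remainder for each convex summand. Keep the quadratic remainders and those of the terms $4\pi_i^{t-1}b(u_i)$. By (4), (6), and (7),

$$\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})\ge-1+(E_t-1)+2\sum_i\pi_i^{t-1}\nu_i-8 .$$

By (2), (4), and $b\ge0$,

$$\Psi_t(z_t)-\Psi_{t-1}(z_t)\ge\langle\pi^t,f^t\rangle-1-\sum_i\pi_i^t\nu_i .$$

Each $c_i$ is nondecreasing and at most doubles per round, and $\pi^1=\pi^0$. Therefore $\pi^t\le2\pi^{t-1}$. Adding the last two displays gives

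$$\Psi_t(z_t)-\Psi_{t-1}(z_{t-1})\ge E_t+\langle\pi^t,f^t\rangle-11 .$$

We have $\Psi_0(z_0)\ge0$. By (6), convexity, and the fact that $z^\circ$ is covered,

$$\Psi_T(z_T)\le\Psi_T(z^\circ)+1\le4\Lambda(T+1)+1 .$$

Telescoping bounds the required sum by $11T+4\Lambda(T+1)+1\le6\Lambda T$. □

Call round $t$ a *spike* for player $i$ if $f_i^t\ge R$.

**Lemma 2** (Few spikes)**.** *For every $i$, $\sum_{t=1}^T\min\{1,f_i^t/R\}<\Lambda$. In particular, each player has fewer than $\Lambda$ spikes.*

*Proof.* Since $c_i^t/\|c^t\|_1\le2\pi_i^t$, we have $\|c^{t+1}\|_1\le\|c^t\|_1(1+2\langle\pi^t,f^t\rangle/R)$. Lemma 1 gives $\|c^{T+1}\|_1\le n e^{\Lambda/3}$. Because $1+a\ge2^a$ on $[0,1]$, the sum is at most

$$\log_2c_i^{T+1}\le\log_2n+\frac{\Lambda}{3\log2}<\Lambda .\qquad\square$$

### A.2 The Averaging Weights

Fix a player $i$, and write

$$W=\sum_{t=2N}^T\beta_t,\qquad S=\sum_{t=0}^T\beta_tu_i^t .$$

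**Lemma 3** (Weights)**.** *The following hold.*

1. *$W\ge N/8$ and $S\le2W\bar u_i$.*
2. *$\beta_t\le4\beta_s$ whenever $0\le t-s\le\Lambda$.*
3. *$\lambda_i^{t-N}\ge N^2\omega_t/(64nS)$ for $2N\le t\le T$.*

*Proof.* Lemma 1 and $1-2^{-1/\Lambda}\ge1/(2\Lambda)$ give $\sum_t\bar E_t\le12\Lambda^3N$. Call $t$ *calm* if $\bar E_t\le\Gamma$. At most $N/2$ indices are not calm, and a calm index has $\beta_t\ge\omega_t/2$.

1. At least $N/2$ of the last $N$ indices are calm, and each has $\beta_t\ge1/4$. So $W\ge N/8$. The indices $t<2N$ contribute at most $2N\cdot2^{2-\Lambda}V\le N\ell/8\le W\bar u_i$ to $S$. The remaining indices contribute exactly $W\bar u_i$.

2. We have $\omega_t\le2\omega_s$ because $\Lambda\le N$. Also $\Gamma+\bar E_t\ge\frac12(\Gamma+\bar E_s)$.

3. Let $C$ be the set of calm indices in $[t-2N,t-N-1]$. Then $|C|\ge N/2$, and $\beta_s\ge\omega_t/8$ on $C$. Hence $\sum_{s\in C}u_i^s\le8S/\omega_t$. By $\pi_i^s\ge1/(2n)$ and Cauchy–Schwarz,

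$$\lambda_i^{t-N}\ge\frac1{2n}\sum_{s\in C}\frac1{u_i^s}\ge\frac{|C|^2}{2n\sum_{s\in C}u_i^s}\ge\frac{N^2\omega_t}{64nS}.\qquad\square$$

### A.3 Proof of Theorem 1

*Proof.* Use the seminorm $|x|_i=\sqrt{Q_i(x)}$. The triangle inequality gives $W|\bar x|_i\le\sum_{t=2N}^T\beta_t|x_t|_i$. We split this sum according to whether $t$ is a spike for $i$.

If $t$ is not a spike, then (4), $\beta_t\le1$, and Lemma 3(2) give

$$\beta_t|x_t|_i\le2\sqrt{f_i^t\,\beta_{t-1}u_i^{t-1}}.$$

By Lemma 2, the overloads $f_i^t$ of these rounds sum to at most $R\Lambda$. By Cauchy–Schwarz, their total contribution is at most $2\sqrt{R\Lambda S}\le\Lambda\sqrt{RS}$.

If $t\ge2N$ is a spike, let $t'$ be the last earlier round that is not. Lemma 2 shows that $t'$ exists and that $t-t'\le\Lambda-1$. By (4) and Lemma 3(2),

$$\beta_t|x_{t'}|_i\le\sqrt{R\beta_tu_i^{t'-1}}\le2\sqrt{RS}.$$

For $t'<s\le t$, inequality (4) and the monotonicity of $\lambda_i^s$ give $|x_s-x_{s-1}|_i^2\le E_s/\lambda_i^{t-N}$. These $E_s$ sum to at most $2\bar E_t$. Moreover, $\beta_t^2\bar E_t\le\omega_t^2\Gamma/4$. Cauchy–Schwarz and Lemma 3(3) now yield

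$$\beta_t^2|x_t-x_{t'}|_i^2\le\frac{2\Lambda\beta_t^2\bar E_t}{\lambda_i^{t-N}}\le\frac{32\Lambda\Gamma nS}{N^2}=\frac{768\Lambda^4nS}{N^2}.$$

There are fewer than $\Lambda$ spikes, so altogether

$$W|\bar x|_i\le\sqrt S\,\Big(3\Lambda\sqrt R+28\Lambda^3\sqrt n/N\Big).$$

Square this, substitute $R=36\Lambda N$, and apply Lemma 3(1):

$$Q_i(\bar x)\le32\Big(324\Lambda^3+784\,\frac{\Lambda^6n}{N^3}\Big)\bar u_i\le(K-1)\bar u_i .$$

By (5), the procedure accepts. □

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

*Proof.* Set $\eta=\varepsilon/(4G)$, $\ell=\eta\mu/2$, and $V=2U$. Then $\Lambda=\Theta(\mathcal L)$. Take $N=\Lambda\lceil n^{1/3}\rceil$, so that $K\le2^{16}\Lambda^3$ and $T=O(n^{1/3}\Lambda^2)$. For small $c$, the stated accuracy implies $\delta\le\ell/(4TD^2)$.

**A comparator with margin.** By compactness and lower semicontinuity, (1) has a minimizer $\Delta^\star$. Put $\Delta^\circ=(1-\eta)\Delta^\star+\eta\Delta_0$. Convexity of $q$ gives

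$$q(\Delta^\circ)+2\ell\mathbf 1\le(1-\eta)q(\Delta^\star)+\eta(y_0+\mu\mathbf 1).$$

Since $F$ is convex and monotone,

$$F(\Delta^\circ,q(\Delta^\circ)+2\ell\mathbf 1)\le\Phi^\star+\eta G=\Phi^\star+\varepsilon/4.\tag{8}$$

**A phase.** The learner maintains a pair $(\Delta,y)$ with $y\ge q(\Delta)$, a finite value $\bar\Phi=F(\Delta,y)$, and a bound $\Phi_{\rm low}\le\Phi^\star$. It starts from $(\Delta_0,y_0)$, so the gap $g=\bar\Phi-\Phi_{\rm low}$ is initially at most $G$. It stops when $g\le\varepsilon$.

Otherwise, it spends one round to obtain affine functions $l_i$ with

$$0\le l_i(x)-q_i(\Delta)-\langle\nabla q_i(\Delta),x\rangle\le\ell\qquad(\Delta+x\in X).\tag{9}$$

When $q=Q$, evaluate at $\Delta$ and take $l_i(x)=\langle h_i,\Delta/2+x\rangle+\ell/2$. The error in the inner product is at most $\delta D^2\le\ell/2$. When $q\ne Q$, take the tangent plane. Define the compact convex set

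$$\mathcal Z=\Big\{(x,u):\ \Delta+x\in X,\ \ u\in[\ell,V]^n,\ \ F\big(\Delta+x,\,l(x)+u/\kappa\big)\le\bar\Phi-g/2\Big\}.$$

If $\mathcal Z$ is nonempty, run the procedure of Section 4.1.

**If the procedure accepts,** let $\gamma=1/(\kappa K)$ and set

$$(\Delta^+,y^+)=(1-\gamma)(\Delta,y)+\gamma\big(\Delta+\bar x,\ l(\bar x)+\bar u/\kappa\big).$$

Assumption 1, Theorem 1, and (9) give

$$q_i(\Delta^+)\le q_i(\Delta)+\gamma\langle\nabla q_i(\Delta),\bar x\rangle+\gamma^2K\bar u_i\le y_i^+ .$$

By convexity, $F(\Delta^+,y^+)\le\bar\Phi-\gamma g/2$. Thus the invariants persist, and the new gap is at most $(1-\gamma/2)g$.

**Otherwise,** $\mathcal Z$ has no covered point. Consider $x^\circ=\Delta^\circ-\Delta$ and $u^\circ=Q(x^\circ)+\ell\mathbf 1\in[\ell,V]^n$. This pair is covered, so it is not in $\mathcal Z$. By (9) and Assumption 1,

$$l(x^\circ)+u^\circ/\kappa\le q(\Delta^\circ)+2\ell\mathbf 1 .$$

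Together with (8), this forces $\Phi^\star+\varepsilon/4>\bar\Phi-g/2$. Replace $\Phi_{\rm low}$ by $\bar\Phi-g/2-\varepsilon/4$. The new gap is at most $3g/4\le(1-\gamma/2)g$.

There are therefore at most $\lceil2\kappa K\log(G/\varepsilon)\rceil$ phases. Each uses at most $T+1$ rounds and evaluates $q$ once. At termination, $F(\Delta,q(\Delta))\le\bar\Phi\le\Phi^\star+\varepsilon$. □

### B.2 Proofs of the Corollaries

*Proof of Corollary 1.* Take $q=Q$ and

$$F(\Delta,y)=-\alpha_0\log a_0(\Delta)-\sum_{i\ge1}\alpha_i\log(a_i(\Delta)-y_i),$$

with value $+\infty$ if an argument is nonpositive. One round gives $y_0$ with $Q(\Delta_0)\le y_0\le Q(\Delta_0)+\mu\mathbf 1$, as in (9). Then $F(\Delta_0,y_0+\mu\mathbf 1)\le-\log\mu$. Assumption 2 holds with $\Phi_{\rm low}=-\log U$ and $G=\log(U/\mu)>1$, so Theorem 2 applies.

For the last claim, let $\nu_i=s_i(\Delta)/s_i(\Delta^\star)$. Concavity of the surpluses and optimality of $\Delta^\star$ give $\sum_i\alpha_i\log(1+t(\nu_i-1))\le0$ for $t\in[0,1]$. Differentiating at zero gives $\sum_i\alpha_i(\nu_i-1)\le0$. Hence

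$$\varepsilon\ge-\sum_i\alpha_i\log\nu_i\ge\sum_i\alpha_i(\nu_i-1-\log\nu_i).$$

The function $\nu-1-\log\nu$ is nonnegative, and exceeds $\eta^2/6$ when $|\nu-1|>\eta$. □

*Proof of Corollary 2.* Write the constraints as $Q_i(\Delta)\le a_i(\Delta)$ with $a_i$ affine. Let $F$ equal the objective when $y\le a(\Delta)$, and $+\infty$ otherwise. Choose $y_0$ as above. Let $\Phi_{\rm low}$ be the minimum of the objective on $X$, and let $G\ge2\varepsilon$ bound its range there. Every set $\mathcal Z$ is then a polytope. The function $b$ has at most $\Lambda$ pieces on $[\ell,V]$. With one epigraph variable for each $b(u_i)$, minimizing $\Psi_t$ is a quadratic program of the stated form. □

*Proof of Corollary 3.* We use the following result (Allen-Zhu, 2018, in the version with nonuniform smoothness). Let $\tilde\psi$ be $\sigma$-strongly convex, and let $f_1,\dots,f_n$ be convex and smooth with average smoothness constant $\bar L$. Then $O((n+\sqrt{n\bar L/\sigma})\log(1/\eta))$ component gradients and proximal steps reduce the expected gap of $\tilde\psi+\frac1n\sum_if_i$ by a factor $\eta$.

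Consider a round requested by Theorem 2, normalized so that $\sum_iw_i=1$. Put $H=\sum_iw_iH_i$ and $\sigma=\sum_iw_i\zeta_i\le2U/D^2$. Apply the cited result to

$$\tilde\psi=\psi+\tfrac\sigma2\|\cdot\|^2,\qquad f_i=nw_i\big(Q_i-\tfrac{\zeta_i}2\|\cdot\|^2\big),$$

for which $\bar L\le\chi\sigma$. Start at a minimizer of $\psi$, whose gap is at most $\chi\sigma D^2/2$.

From the output $x'$, take one proximal gradient step for $\psi+\frac12x^\top Hx$ with step size $1/(\chi\sigma)$, obtaining $x$. The descent inequality gives $\mathbb E\|x-x'\|^2\le\eta D^2$. The optimality condition reads

$$-Hx-e\in\partial\psi(x),\qquad e=(\chi\sigma I-H)(x-x').$$

Report $h_i=H_ix+e$. By Markov's inequality, $\|e\|\le\delta D$ except with probability $\eta\chi^2\sigma^2/\delta^2$. This absolute bound is all that Appendices A and B.1 use. Choosing $\eta$ inverse polynomial in $n$, $\chi$, $U/\mu$, and $1/\varepsilon$ makes all rounds valid with probability $0.99$. Each costs $\tilde O(n+\sqrt{n\chi})$ products. □

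## C Proof of the Lower Bound

Normalize every query so that $\sum_iw_i=1$. The pooled objective is then $1$-strongly convex. Treat the output $\Delta$ as round $T+1$, with $\psi$ the indicator of $\Delta$.

### C.1 Two Lemmas

**Lemma 4** (Perturbation)**.** *Let $A,A'\succeq I$, and let $x,x'$ minimize $\psi(z)+\frac12z^\top Az$ and $\psi(z)+\frac12z^\top A'z$, respectively.*

1. *$\|x'-x\|\le\|(A'-A)x'\|$.*
2. *If $A'=A+cvv^\top$ with $c\ge0$, then $\|x'-x\|\le\frac12\sqrt c\,|\langle v,x\rangle|$.*

*Proof.* Put $d=x'-x$. Monotonicity of $\partial\psi$ gives $\|d\|^2\le d^\top Ad\le-\langle(A'-A)x',d\rangle$, which proves the first claim. In the second case, the right side is

$$-c\big(\langle v,x\rangle+\langle v,d\rangle\big)\langle v,d\rangle\le\tfrac c4\langle v,x\rangle^2.\qquad\square$$

**Lemma 5** (Reduction)**.** *Suppose some $y$ has $\langle e_0,y\rangle=1$ and $y^\top H_iy\le4m$ for all $i$. Then every $\Delta$ with $\langle e_0,\Delta\rangle\le3m/\sqrt n$ satisfies both inequalities of Theorem 3.*

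*Proof.* The point $y/(2\sqrt m)$ shows that $P^\star\ge1/(2\sqrt m)$. The point $y/(4\sqrt m)$ shows that $\varphi^\star\ge\frac12\log\frac1{4\sqrt m}+\frac12\log\frac38$. On the other hand, $\varphi(\Delta)\le\frac12\log\frac{3m}{\sqrt n}+\frac12\log\frac12$. □

### C.2 Deterministic Learners

*Proof of Theorem 3(1).* Let $M=n/6$. Start with $H_i=I$ and $d_0=e_0$. In round $t$, the adversary chooses a unit vector $e_t$, a number $|\gamma_t|\le\frac12$, and an unused player $j$. It sets

$$d_t=e_t-\gamma_td_{t-1},\qquad v_t=d_{t-1}-d_t=(1+\gamma_t)d_{t-1}-e_t,$$

and adds $Mv_tv_t^\top$ to $H_j$. The vectors $e_t$ will be orthonormal. By induction $\|d_t\|^2\le\frac43$ and $\|v_t\|^2\le4$, so (3) holds. We maintain the invariant that $d_t$ is orthogonal to the answers $x_1,\dots,x_t$.

Given the query $(w,\psi)$, choose an unused $j$ with $w_j\le2/n$. One exists because at least $n/2$ players are unused. Thus $Mw_j\le\frac13$. Let $\tilde x$ be the answer before the new link is added. Choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$, to $x_1,\dots,x_{t-1}$, and to $\tilde x$. These are at most $2m$ vectors.

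For $|\gamma|\le\frac12$, let $x(\gamma)$ be the answer after adding the link with $\gamma_t=\gamma$. By Lemma 4(1), it is continuous in $\gamma$. Put $a=\langle d_{t-1},\tilde x\rangle$, so that $|\langle v_t,\tilde x\rangle|\le\frac32|a|$. Lemma 4(2) gives $\|x(\gamma)-\tilde x\|\le\frac{\sqrt3}4|a|$. Therefore

$$\big|\langle e_t-\gamma d_{t-1},x(\gamma)\rangle+\gamma a\big|\le\tfrac2{\sqrt3}\cdot\tfrac{\sqrt3}4|a|=\tfrac12|a| .$$

The inner product thus has weakly opposite signs at $\gamma=\pm\frac12$. Choose $\gamma_t$ where it vanishes, and answer with $x_t=x(\gamma_t)$ and the exact vectors $H_ix_t$.

Both $e_t$ and $d_{t-1}$ are orthogonal to all earlier answers, and hence so are $d_t$ and $v_t$. The invariant persists. The new link also leaves every earlier vector $H_ix_s$ unchanged, so all earlier answers remain exact.

After round $m$, we have $\langle d_m,\Delta\rangle=0$. If $\Delta$ is within budget, then $|\langle v_t,\Delta\rangle|\le M^{-1/2}$ for all $t$, and

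$$\langle e_0,\Delta\rangle=\sum_{t=1}^m\langle v_t,\Delta\rangle\le m\sqrt{6/n}\le3m/\sqrt n .$$

Finally, let $y=e_0+\sum_{t=1}^m(1+\gamma_t)e_t$. Induction gives $\langle d_t,y\rangle=1$ for all $t$, so $y$ is orthogonal to every $v_t$. Thus $y^\top H_iy=\|y\|^2\le1+\frac94m\le4m$, and Lemma 5 applies. □

### C.3 Randomized Learners

*Proof of Theorem 3(2).* Write $m=(T+1)k$, so that $4^k\ge32n^3(T+1)/\delta$. Choose $p$ so that $\xi=(p-m)^{-1/2}$ satisfies $(2+\sqrt m)\xi\le4^{-k}$. A polynomial $p$ suffices.

Draw a uniformly random orthonormal sequence $e_1,\dots,e_m$ in $e_0^\perp$. Independently, draw owners $j_1,\dots,j_m$ uniformly and independently from the absent players. Put $v_s=e_{s-1}-e_s$ and

$$H_i^{(r)}=I+\frac n4\sum_{s\le r:\ j_s=i}v_sv_s^\top,\qquad H_i=H_i^{(m)} .$$

Since $\|\sum_sv_sv_s^\top\|_2\le4$, these instances satisfy (3), and any two truncations differ in norm by at most $n$.

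Condition on the learner's random seed. Let $\mathcal F_r$ be generated by $(e_s,j_s)_{s\le r}$. Consider the interaction in which round $t$ is answered exactly for the truncated instance $H^{(tk)}$. The query in round $t$ is then $\mathcal F_{r_0}$-measurable, where $r_0=(t-1)k$.

Fix $t$. For $r_0\le r\le tk$, let $x^{(r)}$ be the exact answer to this query for $H^{(r)}$. It is $\mathcal F_r$-measurable. By Lemma 4(1), the norms of any two of these answers are within a factor $2n$. With $A=2n\|x^{(r_0)}\|$ and $x=x^{(tk)}$, this gives

$$\|x^{(r)}\|\le A\le4n^2\|x\| .$$

For $s>r$, the vector $e_s$ is conditionally uniform on the unit sphere of a subspace of dimension at least $p-m$. Hence

$$\mathbb E\big[\langle e_s,x^{(r)}\rangle^2\mid\mathcal F_r\big]\le\xi^2A^2.\tag{10}$$

Let $c_r=|\langle e_r,x^{(r)}\rangle|$. By Lemma 4(2),

$$c_{r+1}\le|\langle e_{r+1},x^{(r)}\rangle|+\tfrac14\sqrt{nw_{j_{r+1}}}\,\big(c_r+|\langle e_{r+1},x^{(r)}\rangle|\big).$$

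The owner $j_{r+1}$ is independent of $\mathcal F_r$ and $e_{r+1}$. By Jensen's inequality, the conditional mean of $\sqrt{nw_{j_{r+1}}}$ is at most one. Therefore

$$\mathbb E[c_{r+1}\mid\mathcal F_r]\le\tfrac14c_r+\tfrac54\xi A,\qquad\text{and so}\qquad \mathbb E[c_{tk}\mid\mathcal F_{r_0}]\le(4^{-k}+2\xi)A .$$

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(e_{tk},\dots,e_m)$. Using (10) once more,

$$\mathbb E\big[\|\Pi x\|\mid\mathcal F_{r_0}\big]\le\big(4^{-k}+(2+\sqrt m)\xi\big)A\le2\cdot4^{-k}A .$$

By Markov's inequality, $\|\Pi x\|\le(\delta/n)\|x\|$ except with probability at most $8n^34^{-k}/\delta\le1/(4(T+1))$. If $A=0$, this holds trivially. With probability at least $3/4$, it therefore holds in all $T+1$ rounds.

On this event, every answer is $\delta$-accurate for the true instance. Indeed, the omitted links lie in the range of $\Pi$, so

$$\|(H_i-H_i^{(tk)})x\|\le n\|\Pi x\|\le\delta\|x\| .$$

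Define the actual oracle to give the truncated answer whenever it is $\delta$-accurate, and the exact answer otherwise. This oracle is always valid, and on the event above it produces the interaction just analyzed.

On the same event, round $T+1$ gives $|\langle e_m,\Delta\rangle|\le\|\Delta\|/n$. If $\Delta$ is within budget, then $\|\Delta\|\le1$ and $|\langle v_s,\Delta\rangle|\le2/\sqrt n$ for all $s$. Hence

$$\langle e_0,\Delta\rangle=\sum_{s=1}^m\langle v_s,\Delta\rangle+\langle e_m,\Delta\rangle\le\frac{2m}{\sqrt n}+\frac1n\le\frac{3m}{\sqrt n}.$$

The vector $y=\sum_{s=0}^me_s$ has $y^\top H_iy=m+1\le4m$ for all $i$. Lemma 5 completes the proof. □
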